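# Compressing a Set of Sequences Almost as Well as Its Best Pattern Cover or Family Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brāzma, Ukkonen and Vilo judge a collection of patterns covering $n$ sequences, of total length $N$, by the length of the message it yields. They approximate the NP-hard minimum $M_{opt}$ within a factor $\log n$ when the candidate patterns can be listed. We show that nearly the minimum length can be attained by a code that never finds the cover.

For substring patterns we reach $M_{opt}+O(n+\log N)$ bits in polynomial time. For arbitrary regular patterns we reach $(1+\varepsilon)M_{opt}+O(n+\log N)$ bits in polynomial time, if the delimiter probability is at most an inverse power of the mean sequence length. Without this condition, and for PROSITE patterns, quasi-polynomial time suffices.

We then let the sequences depend on each other through an unknown tree. For aligned sequences under a symmetric substitution model, an on-line polynomial-time code is within a factor $1+\varepsilon$, plus $O_\varepsilon(n\log N)$ bits, of the maximum likelihood tree. Finding a tree that good is NP-hard for small $\varepsilon$. The same bound holds for unaligned sequences in the TKF91 model, relative to trees with explicit ancestors and bounded edge lengths.

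**Keywords:** MDL, union of patterns, PROSITE patterns, sequence compression, evolutionary trees, approximation scheme

**CR Classification:** I.2.6, F.2.2, E.4, J.3

## 1. Introduction

Suppose we are given biosequences belonging to an unknown number of families, and possibly some belonging to none. We would like to exploit everything that the sequences have in common. The Minimum Description Length (MDL) principle measures our success by the number of bits needed to transmit them.

Brāzma, Ukkonen and Vilo [BUV95], continuing [KMU95], describe each family by a pattern. A message consists of the patterns and of the substitutions turning them into the sequences. They note that the shortest such message is NP-hard to find, and approximate it greedily within a factor $\log n$.

Three difficulties remain. The factor $\log n$ may exceed the whole compression ratio. The algorithm is polynomial only if the candidate patterns can be listed. Finally, the members of a family are treated as independent, whereas real families divide into subfamilies. The report closes by proposing work on faster algorithms and on weaker independence assumptions. Later work on MDL pattern sets has been mostly heuristic (see the survey [Gal20]).

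When sequences are related by a tree, the best description is again hard to find. Already in the binary symmetric model, the maximum likelihood tree is NP-hard to approximate within some constant factor [Roc06, CT06]. The best ratio we know of for symmetric models is $2\ln 4+\varepsilon$ [FG26]; see [ACPR10] for the version with explicit ancestors. Tree alignment has an approximation scheme when the tree is given [WJL96]. Trees are used for compression in, for instance, [AS05, BGP26].

In this paper we show that the difficulty of finding the best description need not prevent us from attaining its length.

* For patterns with a bounded number of variables, we replace the factor $\log n$ by the factor $1$, at the price of a constant number of bits per sequence (Theorem 1).
* For unrestricted regular and PROSITE patterns we obtain the factor $1+\varepsilon$ without a list of candidates (Theorem 2). The time is quasi-polynomial. It is polynomial for regular patterns when the delimiter probability is set from the mean sequence length, as suggested in [BUV95].
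* Our main result, Theorem 3, deals with trees of unknown shape. Each sequence, in whatever order they arrive, is coded from a bounded number of earlier ones. Up to $O_\varepsilon(\log N)$ bits per sequence, this comes within a factor $1+\varepsilon$ of the maximum likelihood tree for symmetric substitution models (Corollary 2). Corollary 3 allows insertions and deletions, for trees with explicit ancestors and bounded edge lengths.

The results hold for every input, and nothing is assumed about how the sequences were produced. Our algorithms output a decodable message, and **not a cover or a tree**. This is why they do not contradict the hardness results.

Several ingredients are borrowed. The weight update in Section 3 is an unnormalized form of predictive recursion [NZ99] and Soft-Bayes [OLL17]. Trying all bounded subsets of the sequences is familiar from [LMW02]. Cutting a tree at nodes represented by leaves is the idea behind [WJL96, BD97]. Lemma 4 adapts the layering method of [DS19]. What we add is a way to forget all but boundedly many sequences while the code lengths still telescope, without knowing the cover or the tree.

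Section 2 fixes the model. Section 3 treats covers and Section 4 treats trees. Logarithms are binary.

## 2. Patterns, covers and message length

Let $\Sigma$ be a fixed alphabet of at least two letters, and let $P$ be a positive distribution on it. For a string $\gamma$, let $P(\gamma)$ be the product over its letters. The input is a set $A$ of $n$ nonempty strings of total length $N$.

A *pattern* is a string over $\Sigma\cup V$, where $V$ is a fixed finite set of *variable symbols*. Each symbol $d$ has a distribution $E_d$ on $\Sigma^*$. A letter produces itself. The variable $*$ produces $\gamma$ with probability

$$E_*(\gamma)=p(1-p)^{|\gamma|}P(\gamma),$$

where $0<p\le 1/2$ is the *delimiter probability*. *Regular patterns* have $V=\{*\}$. *Substring patterns* are those of the form $*\gamma*$ with $\gamma\in\Sigma^+$.

For $\pi=d_1\ldots d_m$, consider the products $\prod_i E_{d_i}(\gamma_i)$ over all factorizations $\alpha=\gamma_1\ldots\gamma_m$. We denote the largest product by $Pr(\alpha|\pi)$ and the sum of the products by $E_\pi(\alpha)$. Thus $E_\pi$ is a distribution and $E_\pi(\alpha)\ge Pr(\alpha|\pi)$.

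The prior $P_1(\pi)$ is an end probability times the product of the probabilities of the symbols of $\pi$. Prescribed outer stars may be left out of the product. These probabilities lie in $(0,1)$, and $\sum_\pi P_1(\pi)\le1$ over the pattern class. All parameters are fixed rationals, except that $p$ may depend on the input size. It is known to both parties and has polynomially many digits.

A *cover* $\Omega=\{(\pi_1,B_1),\ldots,(\pi_k,B_k)\}$ partitions $A$ into groups $B_j$, each matched by its pattern. Its message length is

$$M(\Omega)=\sum_{j=1}^k\Big(-\log P_1(\pi_j)-\sum_{\alpha\in B_j}\log Pr(\alpha|\pi_j)\Big),\tag{1}$$

and $M_{opt}$ is the minimum over all covers from the class. In [BUV95] there are further nonnegative terms for separating the groups. Omitting them only strengthens our results.

### 2.1 PROSITE patterns

These have the form $*\phi*$, where $\phi$ may contain letters and two kinds of variables. A *class* of at least two letters produces one of its members, with probability proportional to $P$. A *gap* $x(i,j)$, where $0\le i\le j$ and $1\le j\le g$ for a constant $g$, produces a $P$-random string of uniformly chosen length between $i$ and $j$.

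Two observations apply to all three pattern classes. First, there is a constant $\kappa>0$, independent of $p$, such that

$$E_d(\gamma)\le 2^{-\kappa(1+|\gamma|)}\qquad\text{for all } d\in V.\tag{2}$$

Second, deleting a symbol that produces the empty string throughout its group decreases (1). Hence we need only the set $\mathcal P$ of patterns of the class with at most $N+3$ symbols.

## 3. MDL compression algorithm

By a *code* we mean a deterministic lossless encoder together with its decoder. Time bounds apply to both.

**Theorem 1** *For substring patterns, and more generally for patterns with at most $v$ variables, where $v\ge2$ is fixed, there is a polynomial-time code that transmits every set $A$ in at most*

$$M_{opt}+6n+O(\log N)$$

*bits.*

**Theorem 2** *For regular patterns and for PROSITE patterns, and for every $t\ge1$, there is a code running in time $N^{O(t)}$ that transmits every set $A$ in at most*

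$$\big(1+O(\rho/t)\big)M_{opt}+O(n+\log N)$$

*bits, where $\rho=\log(2+N/M_{opt})$. For regular patterns the bound also holds with*

$$\rho=1+\frac{\log(2+N/n)}{\log(1/p)}.$$

**Corollary 1** *Fix $\varepsilon,\delta>0$. For both classes the length $(1+\varepsilon)M_{opt}+O(n+\log N)$ is attained in time $N^{O(\varepsilon^{-1}\log N)}$. It is attained in polynomial time for regular patterns if $p\le(n/N)^\delta$, and for both classes on inputs with $M_{opt}\ge\delta N$.*

The corollary follows by choosing $t$. We now describe the algorithm.

Order $U=\Sigma^{\le N}$ by length and then lexicographically, and let $\alpha_1<\dots<\alpha_n$ be the elements of $A$. The algorithm keeps weight functions $W_0,\ldots,W_{t-1}$ on $\mathcal P$, represented implicitly. It also uses a *restart distribution* $R(\pi|\alpha)$ of total mass at most $1$, defined below.

```
Mixture(A, t)
    send N
    W_0 ← P_1;  W_1, …, W_{t-1} ← 0
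    for i = 1 to n do
        define w_i(β) = Σ_π (W_0(π) + … + W_{t-1}(π)) E_π(β) for β ∈ U
        send α_i with the help of w_i (Lemma 1)
        Z_i ← the least integer power of 2 that is ≥ w_i(α_i)
        for s = t-1 downto 1 do
            W_s(π) ← W_s(π) + W_{s-1}(π) E_π(α_i) / Z_i   for all π
        W_0(π) ← W_0(π) + R(π|α_i)                        for all π
```

The decoder can repeat the updates. The inner loop adds total weight at most $w_i(\alpha_i)/Z_i\le1$, and the last line adds at most $1$. Therefore

$$w_1\le w_2\le\dots\le w_n\quad\text{pointwise},\qquad \sum_{\beta\in U}w_n(\beta)\le2n.\tag{3}$$

**Lemma 1** *Under (3), the set $A$ can be sent in $-\sum_i\log Z_i+6n+O(\log N)$ bits.*

*Proof.* In round $i$, give the strings $\beta>\alpha_{i-1}$ (all strings if $i=1$) consecutive half-open intervals of lengths $w_i(\beta)$, starting from $0$. Let $[a_i,b_i)$ be the interval of $\alpha_i$. Then $b_i$ is the $w_i$-weight of the strings in $(\alpha_{i-1},\alpha_i]$. These sets are disjoint, so $\sum_i b_i\le2n$ by (3).

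Since $b_i-a_i>Z_i/2$, the interval contains a dyadic interval of length $\min(1,Z_i/4)$. Take the leftmost one. Send its integer part in unary. Then send its binary digits until the interval described so far lies within the interval of a single string. The decoder can recognize this moment.

If $Z_i\le4$, we have used at most $b_i+3-\log Z_i$ bits. If $Z_i\ge8$, we have used at most

$$a_i+2\le b_i+2-Z_i/2\le b_i+2-\log Z_i$$

bits. One more bit tells whether another string follows. Summing over $i$ gives the claim. ∎

The next lemma says that any short list of sequences pays for a common pattern only once, whatever was sent between them.

**Lemma 2** *Let $i_1<\dots<i_s$ with $s\le t$. Let $\nu$ be either $P_1$, or $R(\cdot|\alpha_{i_0})$ for some $i_0<i_1$. Then for every $\pi\in\mathcal P$,*

$$Z_{i_1}\cdots Z_{i_s}\ \ge\ \nu(\pi)\prod_{r=1}^sE_\pi(\alpha_{i_r}).$$

*Proof.* Weights never decrease. By induction on $r$, at the start of round $i_r$ we have

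$$W_{r-1}(\pi)\ge\nu(\pi)\prod_{u<r}\frac{E_\pi(\alpha_{i_u})}{Z_{i_u}}.$$

In round $i_s$ we also have $Z_{i_s}\ge w_{i_s}(\alpha_{i_s})\ge W_{s-1}(\pi)E_\pi(\alpha_{i_s})$. ∎

We define $R(\cdot|\alpha)$ by a random process. Choose $\theta=2^{-j}$ with probability $2^{-j}$, for $1\le j\le\lceil\log(N+2)\rceil$. Then scan $\alpha$ from the left, repeating the following step.

* With probability $\theta$, output a uniformly chosen symbol of $V$ and skip $u\ge0$ letters, where $u$ has probability $2^{-u-1}$.
* With probability $1-\theta$, copy the next letter, or stop if none is left.

Runs that skip past the end, or whose output is not in $\mathcal P$, are discarded.

**Lemma 3** *Suppose $\pi\in\mathcal P$ matches $\alpha$ and has $h\ge1$ variables, which together produce $f$ letters. Then*

$$-\log R(\pi|\alpha)\le 2h\log(2+|\alpha|/h)+O(h+f).$$

*Proof.* Put $z=2+|\alpha|/h$ and take the $\theta$ with $z\le1/\theta<2z$. Following one factorization of $\alpha$ gives

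$$R(\pi|\alpha)\ge\theta\Big(\frac{\theta}{2|V|}\Big)^h2^{-f}(1-\theta)^{|\alpha|+1}.$$

Since $\theta\le1/2$ and $\theta(|\alpha|+1)\le h$, the last factor is at least $4^{-h}$. Also $\theta^{h+1}\ge(2z)^{-2h}$. ∎

*Proof of Theorem 2.* Let $(\pi,B)$ belong to an optimal cover, with $B=\{\beta_1<\dots<\beta_l\}$. If $l=1$, apply Lemma 2 with $\nu=P_1$.

Otherwise $\pi$ contains a variable. Choose a residue $r$ modulo $t$, and cut the list after every $\beta_j$ with $j\equiv r$. The resulting blocks have at most $t$ members. Apply Lemma 2 to the first block with $\nu=P_1$, and to the block following a cut at $\beta_j$ with $\nu=R(\cdot|\beta_j)$. For the best residue,

$$-\sum_{\alpha_i\in B}\log Z_i\le-\log P_1(\pi)-\sum_{\beta\in B}\log Pr(\beta|\pi)-\frac1t\sum_{\beta\in B}\log R(\pi|\beta).$$

Sum over the groups. For the sequences in groups with $l\ge2$, let $h_\alpha,f_\alpha$ be as in Lemma 3, and put $H=\sum h_\alpha$. By (2), $\sum(h_\alpha+f_\alpha)\le M_{opt}/\kappa$. Lemma 3 and the concavity of the logarithm give

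$$-\sum_i\log Z_i\le M_{opt}+\frac1t\Big(2H\log(2+N/H)+O(M_{opt})\Big),$$

where the last term is absent if $H=0$.

The function $H\log(2+N/H)$ is increasing and $H\le M_{opt}/\kappa$. With Lemma 1 this gives the first bound. For regular patterns every variable costs at least $\log(1/p)$ bits, so $H\le M_{opt}/\log(1/p)$. The second bound then follows from

$$H\log(2+N/H)\le H\log(2+N/n)+n.$$

It remains to bound the time. Encoding, and decoding by binary search, require polynomially many sums of $w_i$ over intervals $I$ of $U$. Such an interval is accepted by an acyclic deterministic automaton of polynomial size. Hence $\pi\mapsto E_\pi(I)$ is computed by a weighted automaton on the same states. Its weight from $q$ to $q'$ on a symbol $d$ is the $E_d$-probability of the strings leading from $q$ to $q'$. The functions $P_1$ and $R(\cdot|\alpha)$, and membership in $\mathcal P$, also have weighted automata of polynomial size.

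Unfolding the updates writes $\sum_sW_s(\pi)E_\pi(I)$ as a linear combination of $(n+1)^{O(t)}$ products of $O(t)$ such functions. Each product automaton is acyclic and has $N^{O(t)}$ states, so dynamic programming gives its sum over $\pi$. The $Z_i$ are powers of two with polynomially bounded exponents. Exact rational arithmetic therefore fits in the same time bound. ∎

*Proof of Theorem 1.* Keep a single weight function, initially $W=P_1$, and update it by

$$W(\pi)\leftarrow W(\pi)\big(1+E_\pi(\alpha_i)/Z_i\big).$$

Then (3) holds, and the proof of Lemma 2 works with $\nu=P_1$ for lists of any length. Applying it to each group gives $-\sum_i\log Z_i\le M_{opt}$. Now use Lemma 1.

The function $W$ differs from $P_1$ only on patterns matching a sequence already sent. There are $N^{O(v)}$ of these, and we store them explicitly. The contribution of $P_1$ is computed as above, with a counter for the variables. ∎

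## 4. Relaxing the independence assumption

A cover is a tree of depth two, with patterns below the root and sequences below the patterns. We now consider trees of any depth, in which each node is generated from its parent. The input is a list $\alpha_1,\ldots,\alpha_n$ in an arbitrary order.

Let $X$ be the set of words of length at most $m$ over a fixed alphabet, and fix $x_0\in X$. A *$c$-kernel*, where $c\ge2$, is a nonnegative function $K$ on $X\times X$ satisfying

$$\sum_yK(x,y)\le1,\qquad\sum_zK(x,z)K(z,y)\le c\,K(x,y).\tag{4}$$

The second condition says that one step can imitate two, at a price of $\log c$ bits. We assume that $K$ is given by a finite transducer with nonnegative rational weights. Each transition reads a letter, writes a letter, or does both, and $K(x,y)$ is the total weight of the paths reading $x$ and writing $y$.

A *family tree* $T$ has a root labelled $x_0$, with any number of children, and $n$ leaves labelled $\alpha_1,\ldots,\alpha_n$. The remaining nodes are called *inner* and have two children each. For a labelling $x$ of the inner nodes by words of $X$, define

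$$J(x)=\prod_{u\to w}K(x_u,x_w),\qquad D(x)=\prod_{u\to w,\ u\text{ inner}}K(x_u,x_w)K(x_w,x_u),$$

where the products run over edges from parent to child. Thus $-\log J(x)$ is the length of the message describing every node from its parent.

**Theorem 3** *For every fixed $0<\varepsilon\le1$ there is a code that, given a $c$-kernel, transmits every list $\alpha_1,\ldots,\alpha_n\in X$ in at most*

$$\min_T\Big(-\log\sum_xJ(x)D(x)^\varepsilon\Big)+O_\varepsilon(n\log(cn))\tag{5}$$

*bits, provided this is finite. The bits for $\alpha_i$ depend only on $\alpha_1,\ldots,\alpha_i$. The time is polynomial in $n$, $m$ and the size of the transducer, with exponent $2^{O(1/\varepsilon^2)}$.*

Put $a=\lceil4/\varepsilon\rceil$ and $t=3^{a^2}$. A *context* for round $i$ is a rooted tree with the following properties.

* The root has one child. There are at most $t$ other non-leaf nodes. They are unlabelled and have two children each.
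* One leaf is *open*. The root and the other leaves have labels from $\{x_0,\alpha_1,\ldots,\alpha_{i-1}\}$.

For a context $C$, give the open leaf the label $y$, multiply the values of $K$ on the edges, and sum over all labellings of the unlabelled nodes. Call the result $Z_C(y)$, and put

$$Q_C(y)=Z_C(y)\Big/\sum_{y'\in X}Z_C(y').$$

Contexts with denominator zero are ignored.

```
Contexts(α_1, …, α_n)
    for i = 1 to n do
        find a context C for round i maximizing Q_C(α_i)
        send C
        send α_i in the Shannon–Fano–Elias code of Q_C
    send an end marker
```

There are $(2n)^{O(t)}$ contexts, so round $i$ costs at most

$$-\log\max_CQ_C(\alpha_i)+O(t\log(2n))\tag{6}$$

bits. The contexts chosen in different rounds need not fit into any common tree.

To compute a sum of $Z_C$ over an interval of $X$, work upwards from the leaves. The contribution of a subtree, as a function of the label of its top node, is given by an acyclic weighted automaton. Passing over an edge is composition with the transducer and a length counter. Joining two children is the product construction (see [Moh09] for both). The numbers of states multiply, and there are $O(t)$ operations. This proves the time bound.

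For the length bound, fix a family tree $T$. Let $T_i$ be the union of the paths from the root to the first $i$ leaves, with $T_0$ the root alone. Let $\Pi_i$ be the path that leads from $T_{i-1}$ down to leaf $i$, and let $v_i$ be its top node. These paths are edge-disjoint. Each $v_i$ is the root or an inner node, and every inner node equals $v_i$ for exactly one $i$. We call an inner node *older* than another if its index is smaller.

Let $\bar T_i$ be $T_i$ with all non-root nodes having one child suppressed. If $v_i$ is inner, then $\bar T_i$ arises from $\bar T_{i-1}$ by subdividing an edge with $v_i$ and attaching leaf $i$. Note that $\bar T_n=T$.

We need a sparse set of nodes that cuts all the trees $\bar T_i$ into small pieces simultaneously.

**Lemma 4** *There is a random set $F$ of inner nodes, containing each node with probability at most $2/a$, with the following property. For every $i$, each connected set of inner nodes of $\bar T_i$ that avoids $F$ has fewer than $t$ elements.*

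*Proof.* Call the inner endpoints of the edge subdivided by $v_i$ the *predecessors* of $v_i$. There are at most two. Edges between inner nodes arise only from subdivisions. Hence, if two inner nodes are adjacent in some $\bar T_j$, the older is a predecessor of the younger. In particular, if a node has two predecessors, one of them is a predecessor of the other.

Put $d(v)=0$ if $v$ has no predecessor. Otherwise let $d(v)$ be one more than the least value of $d$ on its predecessors. By induction on age, every predecessor $u$ of $v$ satisfies

$$d(u)\in\{d(v)-1,\ d(v)\},$$

because the values of two predecessors differ by at most one. At most one predecessor $u$ has $d(u)=d(v)$. Put $e(v)=e(u)+1$ if there is one, and $e(v)=0$ otherwise.

Choose a residue $r$ modulo $a$ uniformly, and let

$$F=\{v:\ d(v)\equiv r\ \text{ or }\ e(v)\equiv r\}.$$

Consider a *chain* of nodes outside $F$, each a predecessor of the next. Along it $d$ increases in steps of $0$ or $1$ and avoids the residue $r$, so it takes fewer than $a$ values. While $d$ is constant, $e$ increases in steps of exactly $1$ and also avoids $r$. So the chain has fewer than $a^2$ nodes.

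Now let $Y$ be a connected set as in the statement, with oldest node $u$. The set $Y\setminus\{u\}$ has at most three components. Let $u'=v_j$ be the oldest node of one of them. All interior nodes of the path from $u$ to $u'$ in $\bar T_i$ lie in that component, and so are younger than $u'$. Hence $u$ and $u'$ are adjacent in $\bar T_j$, and $u$ is a predecessor of $u'$.

Repeating this in each component arranges $Y$ as a tree, with at most three children per node, whose branches are chains. Thus $|Y|<3^{a^2}$. ∎

Given $F$, we *fix* every $v_j\in F$ by giving it the label $\alpha_j$. The decoder learns this label in the very round in which $v_j$ appears. Let $S_i$ be the product of $K$ over the edges of $\bar T_i$, summed over all labellings of its unfixed inner nodes. Thus $S_0=1$.

**Lemma 5** *For some $F$ from Lemma 4, $\ S_n\ge c^{-6n}\sum_xJ(x)D(x)^\varepsilon$.*

*Proof.* Consider a fixed node with label $y$, whose parent has label $u$ and whose children have labels $w,w'$. By (4),

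$$K(u,y)\ge c^{-1}\sum_zK(u,z)K(z,y),\qquad K(y,w)\ge c^{-1}K(y,z)K(z,w)\quad\text{for every }z,$$

and likewise for $w'$. Consequently

$$K(u,y)K(y,w)K(y,w')\ge c^{-3}\sum_zK(u,z)K(z,w)K(z,w')\cdot K(z,y)K(y,z)^2.$$

Applying this to the fixed nodes one at a time gives

$$S_n\ge c^{-3n}\sum_xJ(x)\prod_{v_i\in F}g_i(x),\qquad g_i(x)=K(x_{v_i},\alpha_i)K(\alpha_i,x_{v_i})^2\le1.\tag{7}$$

Next apply (4) along $\Pi_i$, in both directions. The paths with inner top nodes are edge-disjoint, avoid the root, and have fewer than $2n$ edges in all. Therefore

$$\prod_{v_i\text{ inner}}g_i(x)\ge c^{-6n}D(x)^2.$$

If $D(x)>0$, Jensen's inequality shows that the expectation over $F$ of the product in (7) is at least

$$\big(c^{-6n}D(x)^2\big)^{2/a}\ge c^{-3n}D(x)^\varepsilon.$$

The asserted bound thus holds in expectation, and hence for some $F$. ∎

**Lemma 6** *If $S_n>0$, then all $S_i$ are positive, and every round $i$ has a context $C$ with $Q_C(\alpha_i)\ge S_i/(cS_{i-1})$.*

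*Proof.* We go downwards from $i=n$, so we may assume $S_i>0$.

If $v_i$ is the root, then $S_i=S_{i-1}K(x_0,\alpha_i)$. The context consisting of a single edge from $x_0$ to the open leaf suffices.

Otherwise, cut $\bar T_{i-1}$ apart at the root and at the fixed nodes, leaving a labelled copy of such a node on each incident edge. The sum $S_{i-1}$ factors over the pieces. Write $S_{i-1}=zz'$, where $z$ is the factor of the piece containing the edge that $v_i$ subdivides.

In that piece, subdivide the edge by an unlabelled node and attach an open leaf to it. All labels in the piece belong to $\{x_0,\alpha_1,\ldots,\alpha_{i-1}\}$. By Lemma 4 the result is a context $C$. The two conditions in (4) give

$$\sum_yZ_C(y)\le cz.$$

If $v_i\notin F$, then $S_i=Z_C(\alpha_i)z'$. If $v_i\in F$, then $S_i$ consists of those terms of the same sum in which $v_i$ has label $\alpha_i$. In both cases $S_i\le Z_C(\alpha_i)z'\le cS_{i-1}$. So $S_{i-1}>0$, and

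$$Q_C(\alpha_i)\ge\frac{Z_C(\alpha_i)}{cz}\ge\frac{S_i}{cS_{i-1}}.\qquad∎$$

*Proof of Theorem 3.* Take the tree minimizing (5) and the set $F$ of Lemma 5. The ratios in Lemma 6 telescope, so

$$\prod_{i=1}^n\max_CQ_C(\alpha_i)\ \ge\ c^{-n}S_n\ \ge\ c^{-7n}\sum_xJ(x)D(x)^\varepsilon.$$

Summing (6) gives (5). ∎

### 4.1 Aligned sequences

Let all sequences have length $L$, so that $N=nL$. Let $\Phi\supseteq\Sigma$ be a fixed alphabet. A *tree model over $\Phi$* consists of a rooted binary tree with $n$ leaves, a distribution on $\Phi$ at its top node, and a stochastic matrix on each edge. The $L$ positions are generated independently. The *likelihood* is the probability that the leaves receive $\alpha_1,\ldots,\alpha_n$, with the ancestors summed out.

If $\Phi$ contains class symbols, the inner nodes are aligned patterns, and each subfamily can refine the pattern of its family, in the spirit of [SS90].

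Call a model *balanced* if $\Phi=\Sigma$, the top distribution is uniform, and all matrices are doubly stochastic. The symmetric models of Cavender–Farris, Jukes–Cantor and Kimura are balanced.

**Corollary 2** *For fixed $\varepsilon>0$ and $\Phi$ there are on-line polynomial-time codes with the following guarantees for every list of $n$ sequences of length $L$.*

*(a) If some tree model over $\Phi$ has likelihood $2^{-M}$, the message length is at most $M+\varepsilon N+O_\varepsilon(n\log N)$.*

*(b) If some balanced model has likelihood $|\Sigma|^{-L}2^{-\Lambda}$, the message length is at most*

$$L\log|\Sigma|+(1+\varepsilon)\Lambda+O_\varepsilon(n\log N).$$

The quantity $\Lambda$ is the normalization used by Roch [Roc06, Theorem 1]. He proves that, for some $\varepsilon>0$, finding a Cavender–Farris model within a factor $1+\varepsilon$ of the least $\Lambda$ is NP-hard. Repeating every position $k$ times multiplies $\Lambda$ by $k$ for every model. So the hardness persists on inputs for which our additive term is negligible.

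*Proof.* Let $\varphi=|\Phi|$. For a matrix $G$ and words of equal length, put $G^\otimes(x,y)=\prod_jG(x_j,y_j)$. For unequal lengths put $G^\otimes(x,y)=0$. Let $\mathcal G$ be the set of $\varphi\times\varphi$ matrices with entries in $\{1/L,2/L,\ldots,1\}$ and row sums at most $1+\varphi/L$. With $m=L$, define

$$c=3^\varphi|\mathcal G|\le3^\varphi L^{\varphi^2},\qquad K=c^{-1}\sum_{G\in\mathcal G}G^\otimes.$$

This is a transducer with $|\mathcal G|$ states. Its row sums are at most $1$, since $(1+\varphi/L)^L\le3^\varphi$. Rounding entries upwards shows that

$$G^\otimes\le cK\quad\text{for every nonnegative }G\text{ with row sums at most }1.\tag{8}$$

For $G,G'\in\mathcal G$, apply (8) to $GG'/(1+\varphi/L)^2$. This gives $(GG')^\otimes\le9^\varphi cK$. Summing over the pairs proves the second condition in (4).

Let $x_0$ be a constant word of length $L$. Given a tree model, place a root labelled $x_0$ above its top node. By (8), $J(x)$ is at least $c^{-2n}$ times the model's probability of the labelling $x$.

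For (a), apply (8) to the uniform matrix. This gives $D(x)\ge c^{-4n}\varphi^{-4N}$ for every labelling by words of length $L$. Substitute this in (5) and rescale $\varepsilon$.

For (b), let $J_1(x)$ be the product of $G_e^\otimes$ over the edges $e$ of the model, so that $\sum_xJ_1(x)=2^{-\Lambda}$. The transposed matrices are also stochastic, and hence (8) gives $D(x)\ge c^{-4n}J_1(x)^2$. We claim that

$$\sum_xJ_1(x)^{1/2}\le1.\tag{9}$$

Let $f_v(y)$ be the corresponding sum for the subtree below $v$, when $v$ has label $y$. For a leaf it is the indicator of the leaf's sequence. We show $\|f_v\|_1\le1$ by induction. For a child $u$ of $v$, joined to it by the edge $e$, put

$$k_u(y)=\sum_zG_e^\otimes(y,z)^{1/2}f_u(z).$$

The columns of $G_e^\otimes$ sum to $1$, so the triangle inequality gives $\|k_u\|_2\le\|f_u\|_1\le1$. For the two children $u,u'$ we have $f_v=k_uk_{u'}$. The Cauchy–Schwarz inequality completes the induction and proves (9).

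By Hölder's inequality,

$$\sum_xJ_1\le\Big(\sum_xJ_1^{1/2}\Big)^{\frac{4\varepsilon}{1+4\varepsilon}}\Big(\sum_xJ_1^{1+2\varepsilon}\Big)^{\frac1{1+4\varepsilon}}.$$

With (9) this gives $\sum_xJ_1^{1+2\varepsilon}\ge2^{-(1+4\varepsilon)\Lambda}$. Therefore

$$\sum_xJ(x)D(x)^\varepsilon\ge c^{-6n}|\Sigma|^{-L}2^{-(1+4\varepsilon)\Lambda}.$$

Apply (5) and rescale $\varepsilon$. ∎

### 4.2 Unaligned sequences

The TKF91 model [TKF91] has fixed rational rates $0<\lambda<\mu$ and $\eta>0$. Every letter is deleted at rate $\mu$, and replaced by a fresh $P$-random letter at rate $\eta$. A $P$-random letter is inserted at rate $\lambda$ after each letter and at the left end.

Let $K_s(x,y)$ be the transition probability in time $s$. We use two known facts [TKF91, HB01]. The process is reversible, with stationary distribution

$$K_\infty(y)=(1-\lambda/\mu)(\lambda/\mu)^{|y|}P(y).$$

Also, $K_s$ is computed by a transducer of constant size whose weights are explicit elementary functions of $s$.

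Fix a constant $s_0$. A *history* is a forest of rooted binary trees with leaves $\alpha_1,\ldots,\alpha_n$, a word at each other node, and a length in $[0,s_0]$ on each edge. Its message length is the sum of $-\log K_\infty$ over the top nodes and of $-\log K_s(\text{parent},\text{child})$ over the edges. Let $M_{hist}$ be the infimum over all histories. An unrelated sequence can form a tree of its own, so no bound on noise is needed.

**Corollary 3** *For fixed $\varepsilon>0$, fixed rates and fixed $s_0$, there is a polynomial-time code that transmits every list of nonempty sequences in at most $(1+\varepsilon)M_{hist}+O_\varepsilon(n\log N)$ bits.*

*Proof.* Put $H(x)=-\log K_\infty(x)$. We first show that, for some constant $b$,

$$H(x)-H(y)\le-b\log K_s(x,y)\qquad(0\le s\le s_0).\tag{10}$$

We may assume $s>0$. Call a letter of $x$ *touched* if it is deleted or replaced by time $s$. Untouched letters survive. So obtaining $y$ requires at least $(H(x)-H(y))/b_1$ touched letters, where $b_1=\max_{\sigma\in\Sigma}\log(\mu/(\lambda P(\sigma)))$.

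Given the set of touched letters, each of them independently survives with a fresh value, with probability

$$\frac{e^{-\mu s}(1-e^{-\eta s})}{1-e^{-(\mu+\eta)s}}\ \ge\ \beta:=\frac{e^{-\mu s_0}\eta}{\mu+\eta}.$$

Given the times and places of all events, the fresh values are independent. Each agrees with the letter required by $y$ with probability at most $P_{\max}=\max_\sigma P(\sigma)<1$. Hence

$$K_s(x,y)\le(1-\beta+\beta P_{\max})^{(H(x)-H(y))/b_1},$$

which proves (10). By reversibility,

$$K_s(y,x)\ge K_s(x,y)^{1+b}\qquad(0\le s\le s_0).\tag{11}$$

The forest without edges shows that $M_{hist}=O(N)$. Take a history of message length $M\le M_{hist}+1$. Summing (10) along a path from a node to a leaf shows that every word in it has $H=O(N)$. So all its words have length at most some $m=O(N)$ determined by $N$. The encoder sends $N$ first.

We now construct the kernel. The expected number of descendants of a letter at time $s$ is $e^{-(\mu-\lambda)s}$. Couple the process started from $x\in X$ with a stationary one, using the same descendants of the left end. This gives

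$$|K_s(x,y)-K_\infty(y)|=O\big(me^{-(\mu-\lambda)s}\big).$$

Since $K_\infty(y)\ge2^{-O(m)}$ on $X$, there is an integer $s_1\ge s_0$ with $s_1=O(m)$ such that $K_s(x,y)\le2K_\infty(y)$ for all $s>s_1$ and $x,y\in X$.

Let $\bar K$ be the average of the kernels $K_s$, restricted to $X$, over

$$s\in\{0,1/m,2/m,\ldots,s_1\}\cup\{\infty\},$$

where $K_\infty(x,y)=K_\infty(y)$. Let $k=O(m^2)$ be the number of these values. Since $K_sK_{s'}=K_{s+s'}$, the function $\bar K$ satisfies (4) with $c=2k$.

A transducer path has at most $2m+2$ weights. Round the weights down to rationals, with relative error at most $1/(10m)$. The resulting kernel $K$ satisfies $\bar K/2\le K\le\bar K$, so it is a $4k$-kernel. It is computable in polynomial time.

On a word of $X$, the probability that nothing happens during time $1/m$ is bounded below by a positive constant. Rounding an edge length upwards therefore shows that $K\ge\Omega(1/k)\,K_s$ on $X$, for every $s\le s_0$. The same holds for $s=\infty$.

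Attach the top nodes of the history to a root labelled by the empty word. For the labelling $x$ of the history, using (11) for the reversed edges, we obtain

$$J(x)\ge2^{-M}k^{-O(n)},\qquad D(x)\ge2^{-(2+b)M}k^{-O(n)}.$$

Keep only this term in (5) and rescale $\varepsilon$. ∎

## 5. Conclusions

For the pattern covers and tree models considered here, nearly the shortest description length can be attained without finding the description. In the Cavender–Farris model the two tasks have provably different approximability unless P = NP: the tree cannot be found within some constant factor, while the message length has an approximation scheme, up to $O_\varepsilon(\log N)$ bits per sequence. We know of no earlier compression guarantee of this strength for an unknown tree.

The polynomials in our time bounds have high degree, and the algorithms are not practical as they stand. It remains open whether the exponent can be made independent of $\varepsilon$, and whether Corollary 1 holds in polynomial time without its side conditions. We also do not know whether Corollary 3 holds with the ancestors summed out. Finally, Theorem 3 would apply to deep hierarchies of patterns with variable-length gaps if a suitable kernel satisfying (4) could be found for them.
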